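# Expressiveness of Second-Order Hyperproperties on Finite Structures: Fixpoints over Tuples of Prefixes Capture P

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking Fixpoint Hyper²LTL$_{fp}$ on tree-shaped structures is P-complete in the size of the structure. We ask whether the logic also *expresses* every polynomial-time hyperproperty of such structures. Under the closed-world semantics it does not: it cannot say that the number of traces is even. This remains so if its sets may contain tuples of traces, and also if they may contain prefixes of traces. Our main result is that the two relaxations together suffice. Over tuples of prefixes, the fragment defines exactly the polynomial-time hyperproperties, and one fixpoint followed by an $\exists\forall$ formula is enough. The classical capturing theorems do not apply, because fixpoint rules have no successor relation and cannot test that a trace is absent. We overcome this with a construction from randomness extraction. Over tuples of prefixes, we also show that linear recursion captures NL and that full Hyper²LTL captures the polynomial hierarchy level by level. After polynomial padding, the same logics capture PSPACE, EXP and the levels of the exponential hierarchy on acyclic structures.

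## 1 Introduction

Hyperproperties [10] are requirements on the set of all executions of a system. HyperLTL [9] specifies them by quantifying over traces. Hyper²LTL [3] adds quantification over sets of traces, and thereby covers common knowledge and asynchronous hyperproperties. In its fragment Fixpoint Hyper²LTL$_{fp}$, every set is the least solution of a list of rules. Such a set only grows when traces are added, a fact that monitoring algorithms exploit [4].

On general structures, model checking is highly undecidable for both logics [14]. Finkbeiner, Frenkel and Rohde [13] therefore studied the tree-shaped and acyclic structures in which a monitor stores its observations. On trees, the fixpoint fragment is P-complete in the size of the structure, and $k$ second-order alternations give completeness for level $k+1$ of the polynomial hierarchy. These results use the closed-world semantics, in which sets contain only traces of the structure. The encoding of asynchronous hyperproperties in [3], however, uses traces outside the structure.

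This raises a question about expressiveness. *Which polynomial-time hyperproperties can the fixpoint fragment define on finite structures, and how far must the closed world be opened to obtain all of them?*

We consider two standard operations: self-composition [1], which supplies tuples of traces, and prefix closure, which supplies their finite prefixes. Neither increases the data complexity. With only one of them, the fixpoint fragment cannot count traces modulo two. With both, it defines every polynomial-time hyperproperty. No further extension can then add expressive power while keeping model checking in P. Table 1 lists our results.

| | Only one operation | Both, tree-shaped | Both, acyclic with padding |
|---|---|---|---|
| Linear fixpoints | no parity (Thm. 2) | NL (Thm. 4) | PSPACE (Thm. 13) |
| Fixpoint Hyper²LTL$_{fp}$ | no parity (Thm. 2) | P (Thm. 4) | EXP (Thm. 13) |
| $\Sigma_k$-Hyper²LTL | no stutter equivalence (Obs. 3) | $\Sigma^p_{k+1}$ (Thm. 12) | $\Sigma^{EXP}_{k+1}$ (Thm. 13) |
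| $\Pi_k$-Hyper²LTL | no stutter equivalence (Obs. 3) | $\Pi^p_{k+1}$ (Thm. 12) | $\Pi^{EXP}_{k+1}$ (Thm. 13) |

**Table 1.** Expressiveness on finite structures. A complexity class means that the logic defines exactly the hyperproperties in that class. The length of the tuples and the degree of the padding may depend on the property.

The main result is Theorem 4. The difficulty is that a rule cannot detect the absence of a trace. It can compare two prefixes lexicographically, but it cannot check that they are consecutive. Hence it cannot read the structure without possibly skipping part of it.

We let the fixpoint run one computation for every guess of the number $n$ of prefixes. With the correct guess nothing can be skipped, and two trace quantifiers select that guess afterwards. This requires counters up to $n$ whose meaning does not depend on which other traces are present. Positions in traces are too few, since $n$ may be exponential in the trace length. Our key lemma (Lemma 6) extracts the counters from the *contents* of a constant number of prefixes. It works for every prefix-closed set of words.

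**Related Work.** The results of [13, 14] locate the hardest formulas of each logic, but do not say which properties within a complexity class are definable. We know of no earlier characterization of polynomial time by a hyperlogic.

Least fixpoint logic captures P on ordered structures [21, 30]. So does Datalog with negated input relations, a successor relation and its endpoints [5, 25], and there are analogous results for NL [16]. Otto [24] captured bisimulation-invariant P by evaluating the $\mu$-calculus on powers of a Kripke structure; see [6] for recent extensions. Our use of tuples follows his. In all of these logics the recursion can detect absence, through universal quantification or through the successor relation.

The closest result is due to Peterfreund, ten Cate, Fagin and Kimelfeld [26]. They show that positive recursion captures P on a *single* string, where the successor is given (see also [15]). For databases of *many* strings they use stratified negation, in particular to build the order on which the recursion then runs. In our setting, negation is available only after all recursion has ended.

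Our proof borrows three ideas. Replacing negation by a known count underlies slice functions [2] and inductive counting [22, 28]. Lemma 7 adapts the Reed–Solomon condenser of Guruswami, Umans and Vadhan [19], which builds on [18]. Lemma 8 is a form of the inner-product extractor [8, 11]. We prove both lemmas in the versions we need.

## 2 Preliminaries

**Kripke Structures.** Fix a finite nonempty set $AP$ of atomic propositions, and let $\Sigma=2^{AP}$. A Kripke structure has one initial state, all its states are reachable, and every state has a successor and a label in $\Sigma$. As in [13], it is *acyclic* if its only cycles are self-loops at states with no other successor. It is *tree-shaped* if deleting these loops leaves a tree with at least two states, rooted at the initial state.

A *log* is the trace set $\mathit{Traces}(K)$ of an acyclic structure $K$. Equivalently, it is a finite nonempty set of eventually constant traces with a common first letter.

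**Hyper²LTL.** A sentence consists of a quantifier prefix and a *matrix*, which is an LTL formula over atoms $a_\pi$. The prefix contains trace quantifiers $\exists\pi\in X$ and $\forall\pi\in X$, and set quantifiers $\exists X$ and $\forall X$. When the sentence is evaluated on a set $U$ of traces, the variable $\mathfrak G$ denotes $U$ and set quantifiers range over subsets of $U$.

A sentence is in $\Sigma_k$-Hyper²LTL if its set quantifiers start with $\exists$ and alternate $k$ times. Trace quantifiers are not counted. The fragment $\Pi_k$-Hyper²LTL is dual.

**Fixpoint Hyper²LTL$_{fp}$.** In a *fixpoint sentence*, every set quantifier has the form $(X,\curlyvee,\varphi_{fp})$. It binds $X$ to the least subset of $U$ that satisfies $\varphi_{fp}$, a conjunction of *rules*
$$\forall\pi_1\in X_1\dots\forall\pi_e\in X_e.\ \psi_{step}\rightarrow\pi_j\triangleright X .$$
Here $\triangleright$ denotes membership, and each $X_i$ is $\mathfrak G$, an earlier set variable, or $X$. The formula $\psi_{step}$ is quantifier-free and may mention earlier trace variables. We call the sentence *linear* if in each rule at most one $X_i$ is the variable being defined. The usual definition of common knowledge is linear.

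The *predicates* of a fixpoint sentence $\varphi$ are its matrix and, for each set variable $X$, the relation "$\pi\in X$ when the earlier trace variables have the values $\bar\pi$". Thus $\varphi$ is a first-order sentence over its predicates. Induction over the set variables and the fixpoint iterations gives the following.

**Observation 1.** *Let $f\colon U\to U'$ preserve the truth values of the matrix and of all step formulas of $\varphi$. If a predicate of $\varphi$ holds for a tuple in $U$, then it holds for the image of that tuple in $U'$. This applies in particular to an inclusion $U\subseteq U'$.*

**Self-Composition and Prefixes.** The *self-composition* $T^d$ of a log $T$ consists of all $d$-tuples of traces of $T$, each read as one trace over $AP\times\{1,\dots,d\}$.

Let $\Gamma=\Sigma\cup\{\bullet\}$, ordered in some fixed way. The *code* of a trace $t$ is the word $t[0]\cdots t[j]\,\bullet$, where $j$ is the first position from which $t$ is constant. Let $W(T)\subseteq\Gamma^*$ be the set of all prefixes of codes of traces in $T$, including the empty word $\varepsilon$.

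Letters of finite words are numbered from 1. For words $w_1,\dots,w_d$, let $\langle w_1,\dots,w_d\rangle$ be the trace over the propositions $\Gamma\times\{1,\dots,d\}$ in which $(\gamma,i)$ holds at position $j$ iff $1\le j\le|w_i|$ and $w_i[j]=\gamma$. We call $w_i$ its $i$-th *track*. We define
$$T^{[d]}=\{\langle w_1,\dots,w_d\rangle : w_1,\dots,w_d\in W(T)\}.$$
So $T^{[1]}$ is the prefix closure of $T$, and $T^{[d]}$ is the self-composition of $T^{[1]}$. Both $T^d$ and $T^{[d]}$ grow when $T$ grows.

*Example.* Write $0=\emptyset$ and $1=\{a\}$. For $T=\{01^\omega,001^\omega\}$ we have $W(T)=\{\varepsilon,\,0,\,01,\,01\bullet,\,00,\,001,\,001\bullet\}$, and $T^{[2]}$ has 49 traces.

**Problem Statement.** A *finite hyperproperty* is a set $H$ of logs. It belongs to a complexity class if the set of tree-shaped $K$ with $\mathit{Traces}(K)\in H$ does. A sentence $\varphi$ *defines $H$ over tuples of prefixes* if, for some $d$ and all logs $T$,
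$$T\in H\iff T^{[d]}\models\varphi .$$

For $W=\{w_1<\dots<w_n\}$ in lexicographic order, let $\mathit{list}(W)=w_1\#\cdots w_n\#$. From a tree for $T$ one computes $\mathit{list}(W(T))$ in logarithmic space, since each word is given by a leaf and a length. The converse also takes logarithmic space: use the nonempty words as states, label each with its last letter from $\Sigma$, and put self-loops on the codes.

## 3 Inexpressibility with Only One Operation

In this section, we show that neither operation suffices alone. Let $\mathrm{Even}$ be the set of logs with an even number of traces. The case $T^1$ below is the semantics of [13].

**Theorem 2.** *Let $U(T)=T^d$ for a fixed $d$, or let $U(T)=T^{[1]}$. No fixpoint sentence $\varphi$ satisfies $U(T)\models\varphi\iff T\in\mathrm{Even}$ for all logs $T$.*

*Proof.* For a finite nonempty set $I$ of positive integers, let $T_I=\{0^j1^\omega: j\in I\}$. An element of $T_I^d$ is given by $d$ numbers $j\in I$. An element of $T_I^{[1]}$ is given by a word $0^js$ with $s\in\{\varepsilon,1,1\bullet\}$ and $0\le j\le\max I$, where $s\neq\varepsilon$ requires $j\in I$.

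Once the suffixes $s$ are fixed, an LTL formula on such elements is a first-order condition on the numbers $j$ in $(\mathbb N,<)$. By quantifier elimination there is a constant $C$ such that:

($*$) the matrix and the step formulas of $\varphi$ are Boolean combinations of conditions $j\ge c$ and $j'-j\ge c$ with $0\le c\le C$.

Let $I_n=\{p,2p,\dots,np\}$, where $p$ is chosen below. A number $j$ lies in *block* $\lceil j/p\rceil\in\{0,\dots,n\}$. An element of $U(T_{I_n})$ is determined by its blocks and by a *sort* from a finite set. For $T^d$ there is only one sort. For $T^{[1]}$ the sort is $(s,\ j\bmod p)$.

Given a tuple of elements, let $0=b_0<\dots<b_e$ be block 0 together with the blocks occurring in the tuple, and put $b_{e+1}=n+1$. The *gaps* of the tuple are the numbers $b_{i+1}-b_i-1$. Its *shape* records the sorts and, for each occurrence of a block $b_i$, the index $i$. Shape and gaps determine both the tuple and $n$.

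*Claim.* For a suitable $p$, every predicate of $\varphi$ stays true when a positive gap is increased by one.

For $T^d$, take $p>C$. By ($*$), the matrix and the step formulas depend only on the order of the blocks. Increasing a gap is an order embedding of $I_n$ into $I_{n+1}$, so Observation 1 applies.

For $T^{[1]}$, let $\chi_I$ be the characteristic word of $I$ on the positions $0,\dots,\max I$. A set of elements corresponds to three sets of positions, one per suffix. A least fixpoint is the intersection of all sets closed under its rules. Hence, by ($*$), each predicate with fixed suffixes is definable in monadic second-order logic (MSO) on $\chi_I$. It is therefore recognized by a deterministic finite automaton that reads $\chi_I$ with the argument positions marked [29].

Choose $p$ such that the unmarked words $0^{p-1}$ and $0^{2p-1}$ act identically on the states of these finitely many automata. We have $\chi_{I_n}=0(0^{p-1}1)^n$, and a positive gap contains an unmarked block $0^{p-1}1$. Replacing this block by $0^{2p-1}1$ keeps the predicate true, by the choice of $p$. Changing it further to $0^{p-1}1\,0^{p-1}1$ adds one trace to the log, which keeps the predicate true by Observation 1. This proves the claim.

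Now fix a predicate, a shape, and the set of gaps that are positive. By the claim, the vectors of positive gaps for which the predicate holds form an upward closed set. By Dickson's lemma this set has finitely many minimal elements. (Similar gap arguments for Datalog on linear orders appear in [17].) So the predicate depends only on the shape and on the gaps up to a fixed threshold. For fixed sorts, it is thus first-order definable in $(\{0,\dots,n\},<)$, uniformly in $n$.

Replace each trace quantifier of $\varphi$ by a finite case distinction over sorts and by quantifiers over blocks. We obtain a first-order sentence that holds in $(\{0,\dots,n\},<)$ iff $U(T_{I_n})\models\varphi$. Its truth value is constant for large $n$ [23], whereas $|T_{I_n}|=n$. ∎

Unrestricted set quantification also misses simple properties.

**Observation 3.** *For $U$ as in Theorem 2, no Hyper²LTL sentence holds on $U(T)$ exactly when all traces of $T$ are stutter equivalent.*

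*Proof.* For $i,j\ge1$, let $T$ consist of $t=0(10)^i0^\omega$ and $t'=0^{2i+1}(10)^j0^\omega$. These traces are stutter equivalent iff $i=j$. The set $T^d$ has $2^d$ elements, and an element of $T^{[1]}$ is given by a position and a choice of $t$ or $t'$. So every sentence translates into MSO over the $\omega$-word $(t,t')$. This word has the form $\alpha\beta^i\delta^j\alpha^\omega$, where $\alpha=(0,0)$, $\beta=(1,0)\alpha$ and $\delta=(0,1)\alpha$. The words of this form with $i=j$ are not an $\omega$-regular set. ∎

## 4 Fixpoint Hyper²LTL$_{fp}$ over Tuples of Prefixes Captures P

We now prove the main result. We begin with the upper bound. For the converse, we first construct the counters and then use them to simulate a Turing machine.

**Theorem 4.** *For a finite hyperproperty $H$, the following are equivalent.*

1. *$H$ is in P.*
2. *Some fixpoint sentence defines $H$ over tuples of prefixes.*
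3. *Some fixpoint sentence $(X,\curlyvee,\varphi_{fp}).\,\exists\pi\in X.\,\forall\pi'\in X.\,\psi$, with $\psi$ quantifier-free, defines $H$ over tuples of prefixes.*

*The same equivalence holds for NL and linear sentences.*

**Lemma 5.** *Let $\varphi$ define $H$ over tuples of prefixes. If $\varphi$ is a fixpoint sentence, then $H$ is in P, and if it is linear, then $H$ is in NL. If $\varphi$ is in $\Sigma_k$-Hyper²LTL or $\Pi_k$-Hyper²LTL, then $H$ is in $\Sigma^p_{k+1}$ or $\Pi^p_{k+1}$, respectively.*

*Proof.* From a tree for $T$ we compute in logarithmic space a tree for $T^{[d]}$, with one branch per tuple. By [13], a fixed sentence can be checked on trees in P if it is a fixpoint sentence, and in $\Sigma^p_{k+1}$ or $\Pi^p_{k+1}$ if it is in $\Sigma_k$- or $\Pi_k$-Hyper²LTL. Only the linear case remains.

A fixed quantifier-free formula can be evaluated on given branches in logarithmic space. Membership in a set with linear rules is witnessed by a chain of rule applications, which we guess step by step. Premises in earlier sets are verified in NL, by induction. So all predicates of $\varphi$ are in NL. Since NL is closed under complement [22, 28], a fixed first-order sentence over these predicates is in NL as well. ∎

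### 4.1 Naming Numbers by Prefixes

**Lemma 6.** *For every $c\ge1$ there are $r$ and a function $\mathit{val}\colon(\Gamma^*)^r\to\mathbb N$, computable in logarithmic space with binary output, such that*
$$\{0,1,\dots,|W|^c\}\subseteq\mathit{val}(W^r)$$
*for every finite prefix-closed $W\subseteq\Gamma^*$ with $|W|\ge2$.*

Note that $\mathit{val}$ does not depend on $W$. Intuitively, we first compress the words of $W$ into short vectors, so that they fill a large part of a vector space. A bilinear map then sends pairs of such vectors onto a whole smaller space.

**Lemma 7.** *Let $1\le m\le\ell$ and let $q>\ell^8$ be prime. Let $A\subseteq\mathbb F_q[x]$ be a set of at least $q^m$ polynomials of degree less than $\ell$. Then*
$$B=\{(f(y),f(y+1),\dots,f(y+m-1)) : f\in A,\ y\in\mathbb F_q\}$$
*has at least $q^{3m/4}$ elements.*

*Proof.* Let $h=\lceil q^{3/4}\rceil\le q$, and suppose that $|B|<h^m$. There are $h^m$ monomials in $Z_0,\dots,Z_{m-1}$ with all individual degrees below $h$. Hence some nonzero linear combination $Q$ of them vanishes on $B$.

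For $f\in A$, the polynomial $Q(f(x),\dots,f(x+m-1))$ vanishes on $\mathbb F_q$. Its degree is at most $m(h-1)(\ell-1)\le\ell^2q^{3/4}<q$, so it is the zero polynomial.

The Artin–Schreier polynomial $x^q-x-1$ is irreducible over $\mathbb F_q$. Let $\alpha$ be a root of it in an extension field. Then $\alpha^{q^i}=\alpha+i$, and so $f(\alpha)^{q^i}=f(\alpha+i)$. It follows that, for every $f\in A$, the element $f(\alpha)$ is a root of
$$Q^*(Z)=Q(Z,Z^q,\dots,Z^{q^{m-1}}).$$
Since $h\le q$, distinct monomials of $Q$ yield distinct powers of $Z$, all with exponent below $q^m$. So $Q^*$ is nonzero and has fewer than $q^m$ roots. The values $f(\alpha)$ are pairwise distinct, because $\alpha$ has degree $q>\ell$ over $\mathbb F_q$. Thus $|A|<q^m$, a contradiction. ∎

Let $\kappa\ge1$ and $m=6\kappa$. For $u,v\in\mathbb F_q^m$, with coordinates numbered from 0, define $u\star v\in\mathbb F_q^\kappa$ by
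$$(u\star v)_j=\sum_{i=0}^{m-1-j}u_i\,v_{i+j}\qquad(0\le j<\kappa).$$

**Lemma 8.** *If $q$ is prime and $B\subseteq\mathbb F_q^m$ has at least $q^{3m/4}$ elements, then $\star$ maps $B\times B$ onto $\mathbb F_q^\kappa$.*

*Proof.* Let $\omega$ be a primitive complex $q$-th root of unity. For $\lambda\in\mathbb F_q^\kappa$, put $S_\lambda=\sum_{u,v\in B}\omega^{\lambda\cdot(u\star v)}$. We have $\lambda\cdot(u\star v)=u^{\mathsf T}Mv$, where $M_{i,i+j}=\lambda_j$ for $0\le j<\kappa$ and all other entries of $M$ are zero.

Suppose that $\lambda\ne0$, and let $j$ be least with $\lambda_j\neq0$. The first $m-j$ rows of $M$ have their leading entries in distinct columns. So the kernel of $M$ has at most $q^\kappa$ elements. By the Cauchy–Schwarz inequality and the orthogonality of characters,
$$|S_\lambda|^2\le|B|\sum_{u\in\mathbb F_q^m}\Big|\sum_{v\in B}\omega^{u^{\mathsf T}Mv}\Big|^2=|B|\,q^m\,\big|\{(v,v')\in B^2:Mv=Mv'\}\big|\le|B|^2q^{7\kappa}.$$
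As $|B|\ge q^{9\kappa/2}$, this gives $|S_\lambda|\le|B|^2q^{-\kappa}$. Moreover $S_0=|B|^2$. For any $z\in\mathbb F_q^\kappa$, the number of pairs in $B\times B$ with $u\star v=z$ is therefore
$$q^{-\kappa}\sum_\lambda\omega^{-\lambda\cdot z}S_\lambda\ \ge\ q^{-\kappa}|B|^2\big(1-(q^\kappa-1)q^{-\kappa}\big)>0.\qquad∎$$

*Proof of Lemma 6.* Identify $\Gamma$ with $\{1,\dots,g\}$, and let $e=g+9$. We first define a function that maps a *group* of $4+3e$ words to a bit string.

- The lengths of the first two words are $\ell$ and $\kappa$. Let $q$ be the least prime above $\max(g,\ell^8)$.
- The next two words are $w$ and $w'$. Put $f_w=\sum_j w[j]\,x^{j-1}\in\mathbb F_q[x]$ and $F(w,y)=(f_w(y+i))_{0\le i<6\kappa}$.
- The remaining words form three lists of $e$ words. The lengths in each list are read as digits in base $\ell+1$. Reducing modulo $q$ gives $y_0,y_1,y_2\in\mathbb F_q$.

Form the vector
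$$\big(y_0,\ F(w,y_1)\star F(w',y_2)\big)\in\mathbb F_q^{\kappa+1},$$
which is just $(y_0)$ if $\kappa=0$. Read each entry as a number below $q$, and output its $b=\lfloor\log_2q\rfloor$ lowest bits.

The function $\mathit{val}$ takes $12c$ groups, concatenates their outputs, and reads the result as a binary number. By Bertrand's postulate, $q\le2\max(g,\ell^8)$. So $q$ can be found by trial division in logarithmic space. Each entry of the vector is computed by nested loops that store a constant number of indices and field elements. Hence $\mathit{val}$ is computable in logarithmic space.

Now let $W$ be given, and put $n=|W|$. Choose $\ell\ge1$ to be the maximal length of a word in $W$. Then $W$ contains words of all lengths $0,\dots,\ell$. The map $w\mapsto f_w$ is injective, because the letters are distinct nonzero field elements. In particular $n\le q^\ell$.

Choose $\kappa\ge0$ with $q^{6\kappa}\le n<q^{6(\kappa+1)}$. Then $6\kappa\le\ell$, so both $\ell$ and $\kappa$ are lengths of words in $W$. Since $(\ell+1)^e\ge2g\ell^8\ge q$, words of $W$ can produce any values $y_0,y_1,y_2$.

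If $\kappa\ge1$, apply Lemma 7 to $A=\{f_w:w\in W\}$ with $m=6\kappa$, and then apply Lemma 8. They show that groups over $W$ produce every vector in $\mathbb F_q^{\kappa+1}$. For $\kappa=0$ this is immediate. Thus groups over $W$ output every bit string of length $b(\kappa+1)$. As $2^{2b}\ge q$, the set $\mathit{val}(W^r)$ contains all numbers below
$$2^{12cb(\kappa+1)}\ge q^{6c(\kappa+1)}>n^c.\qquad∎$$

### 4.2 Register Machines

To avoid writing long formulas, we describe fixpoints by machines whose registers hold words of $W=W(T)$.

**Definition (Register Machine).** A *register machine* has registers $x_1,\dots,x_r$ and a finite set $Q$ of states. A *test* is a Boolean combination of the atoms
$$u=\varepsilon,\qquad u=v,\qquad u<v,\qquad|u|=|v|,\qquad|v|=|u|+1,\qquad u[\,|v|\,]=\gamma .$$
Here $u$ and $v$ range over the old and the new register contents, and $<$ is the lexicographic order. A *configuration* is a pair $(s,\bar w)\in Q\times W^r$. Each state is final, existential or universal. The *accepting* configurations form the least set with the following properties.

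- If $s$ is *final*, then $(s,\bar w)$ is accepting.
- An *existential* state $s$ has finitely many transitions $(\theta,s')$, where $\theta$ is a test. If $\theta(\bar w,\bar w')$ holds and $(s',\bar w')$ is accepting, for some transition and some $\bar w'\in W^r$, then $(s,\bar w)$ is accepting.
- A *universal* state $s$ has two successor states $s'$ and $s''$. If $(s',\bar w)$ and $(s'',\bar w)$ are accepting, then so is $(s,\bar w)$.

So a machine can guess a word of $W$, but it cannot branch universally over $W$.

Let $d=r+|Q|$. We use the first $r$ tracks of a trace in $T^{[d]}$ for the registers, and one further track for each state. A trace *represents* $(s,\bar w)$ if its register tracks are $\bar w$ and the track of $s$ is its only nonempty state track. Every configuration has a representative, because $W$ contains both $\varepsilon$ and a nonempty word.

**Lemma 9.** *For every register machine there is a quantifier $(X,\curlyvee,\varphi_{fp})$ that, on every $T^{[d]}$, binds $X$ to the set of all representatives of accepting configurations. If the machine has no universal states, its rules are linear.*

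*Proof.* For a track $u$ of a trace variable, let $\gamma_u$ be the atom saying that $u$ currently shows $\gamma$. We abbreviate
$$\mathit{on}_u=\bigvee_\gamma\gamma_u,\qquad\mathit{last}_u=\mathit{on}_u\wedge\neg\bigcirc\mathit{on}_u,\qquad\mathit{eq}_{u,v}=\bigwedge_\gamma(\gamma_u\leftrightarrow\gamma_v).$$
Recall that position 0 shows no letter. The atoms of tests translate as follows:
$$\begin{aligned}
u=\varepsilon&:\ \ \neg\bigcirc\mathit{on}_u\\
u=v&:\ \ \Box\,\mathit{eq}_{u,v}\\
u<v&:\ \ \mathit{eq}_{u,v}\ \mathcal U\ \Big((\neg\mathit{on}_u\wedge\mathit{on}_v)\vee\bigvee_{\gamma<\gamma'}(\gamma_u\wedge\gamma'_v)\Big)\\
|u|=|v|&:\ \ \Box(\mathit{on}_u\leftrightarrow\mathit{on}_v)\\
|v|=|u|+1&:\ \ \bigcirc\big(\mathit{on}_u\ \mathcal U\ (\neg\mathit{on}_u\wedge\mathit{last}_v)\big)\\
u[\,|v|\,]=\gamma&:\ \ \Diamond(\mathit{last}_v\wedge\gamma_u).
\end{aligned}$$
In particular, there are quantifier-free formulas $\mathit{st}_s(\pi)$, saying that $\pi$ represents a configuration with state $s$, and $\mathit{same}(\pi,\pi')$, saying that the register tracks agree. The formula $\varphi_{fp}$ has one rule for each final state, each transition, and each universal state, respectively:
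$$\begin{aligned}
&\forall\pi\in\mathfrak G.\ \mathit{st}_s(\pi)\rightarrow\pi\triangleright X\\
&\forall\pi\in\mathfrak G.\,\forall\pi'\in X.\ \mathit{st}_s(\pi)\wedge\mathit{st}_{s'}(\pi')\wedge\theta(\pi,\pi')\rightarrow\pi\triangleright X\\
&\forall\pi\in\mathfrak G.\,\forall\pi'\in X.\,\forall\pi''\in X.\ \mathit{st}_s(\pi)\wedge\mathit{st}_{s'}(\pi')\wedge\mathit{st}_{s''}(\pi'')\\
&\qquad\qquad\wedge\mathit{same}(\pi,\pi')\wedge\mathit{same}(\pi,\pi'')\rightarrow\pi\triangleright X .
\end{aligned}$$
These rules are the three closure conditions of the definition, and they treat all representatives of a configuration alike. The claim follows by induction on the iterations. ∎

**Lemma 10.** *Let $R\subseteq(\Gamma^*)^e$ be decidable in logarithmic space. There is a subroutine without universal states that can reach its exit iff $e$ given registers hold a tuple in $R$. It changes only its own scratch registers.*

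*Proof.* Every language decidable in logarithmic space is recognized by a deterministic two-way multi-head finite automaton [20]. We run such an automaton for $R$ on ${\vdash}\,w_1\#\cdots\#w_e\,{\dashv}$.

A head on the $j$-th letter of $w_i$ is stored by keeping $i$ in the state and a word of length $j$ in a scratch register. Such a word exists because $W$ is prefix-closed. Positions on the separators and end markers are kept in the state. The atom $u[\,|v|\,]=\gamma$ reads the scanned letter. The atoms $u=\varepsilon$ and $|u|=|v|$ locate the two ends of $w_i$. To move a head, we guess a word that is one letter longer or shorter. ∎

### 4.3 Proof of Theorem 4

The implication from 3 to 2 is trivial, and Lemma 5 gives the one from 2 to 1. We show that 1 implies 3.

Let $H$ be in P. Since P equals alternating logarithmic space [7], there is an alternating logarithmic-space Turing machine $\mathcal A$ that accepts $\mathit{list}(W(T))$ iff $T\in H$. If $H$ is in NL, we take $\mathcal A$ without universal states. We assume that every non-halting configuration has two, possibly equal, successors.

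Write $W=W(T)$ and $n=|W|$. Every word of $W$ is shorter than $n$, so $\mathit{list}(W)$ has length at most $n^2$. We encode a configuration of $\mathcal A$ as a binary number that lists its state, its input head position and its work tape. Fix $c\ge2$, independent of $T$, such that all reachable configurations and all input head positions have codes at most $n^c$. Let $\mathit{val}$ be given by Lemma 6 for this $c$.

*Counters.* A *counter* is a tuple of registers, and its value is $\mathit{val}$ of its contents. Logarithmic-space computations compose, so by Lemma 10 a register machine can check any logarithmic-space relation between the binary values of counters. It can also branch on such a relation, by guessing whether to check the relation or its complement.

To assign a value to a counter, the machine guesses new contents and checks that they have the required value. This never gives a wrong result, and by Lemma 6 it can succeed whenever the required value is at most $n^c$. In this way the machine can increment a counter. It can also extract the state and the head position from a configuration of $\mathcal A$, and compute either successor once the scanned input symbol is known.

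*Reading the input.* The subroutine $\mathrm{Scan}(\mathsf N,\mathsf J)$ takes two counters and returns a symbol $\sigma$, which is kept in the state.

1. Set the auxiliary counters $\mathsf i$ and $\mathsf j$ to 0. Set $\sigma$ to $\vdash$ if $\mathsf J=0$, and to $\dashv$ otherwise.
2. If $\mathsf i=\mathsf N$, return $\sigma$.
3. Guess a word $x\in W$ that is larger than the previously guessed word, if there is one. Increment $\mathsf i$.
4. Go through the symbols of $x\#$ from left to right. For each of them, increment $\mathsf j$, and store the symbol in $\sigma$ if $\mathsf j=\mathsf J$. Then go to step 2.

A returning run has guessed $\mathsf N$ distinct words of $W$. Conversely, if $\mathsf N\le n$, then such words exist and the auxiliary counters never exceed $n^2$. If $\mathsf N=n$, the only possible sequence of guesses is the sorted list of all of $W$. Hence:

(a) Some run of $\mathrm{Scan}(\mathsf N,\mathsf J)$ returns iff $\mathsf N\le n$.

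(b) If $\mathsf N=n$, every returning run returns the symbol that $\mathcal A$ sees at position $\mathsf J$ of ${\vdash}\,\mathit{list}(W)\,{\dashv}$.

*The machine.* We build one register machine with two entry states, $\mathit{more}$ and $\mathit{run}$. From both, the counter $\mathsf N$ is never changed, and every other register is written before it is read.

From $\mathit{more}$, the machine calls $\mathrm{Scan}(\mathsf N+1,0)$ and enters a final state. By (a), a configuration with state $\mathit{more}$ is accepting iff $\mathsf N<n$.

From $\mathit{run}$, the machine calls $\mathrm{Scan}(\mathsf N,0)$ and sets a counter $\mathsf C$ to the initial configuration of $\mathcal A$. It then repeats the following steps.

1. If $\mathsf C$ is a halting configuration, enter a final state if it accepts, and block otherwise.
2. Set $\mathsf J$ to the input head position of $\mathsf C$, and obtain $\sigma$ from $\mathrm{Scan}(\mathsf N,\mathsf J)$.
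3. Choose the first or the second successor, existentially or universally according to the state of $\mathsf C$. Replace $\mathsf C$ by that successor for the scanned symbol $\sigma$.

By (a), a configuration with state $\mathit{run}$ is not accepting if $\mathsf N>n$. Suppose that $\mathsf N=n$. Then every assignment and every call of Scan can be completed, and by (b) every completion has the correct result. So one round of the loop performs exactly one step of $\mathcal A$ on $\mathit{list}(W)$, with the same kind of branching. An accepting computation tree of either machine therefore yields one of the other. Thus, for $\mathsf N=n$, the configuration is accepting iff $T\in H$. For $\mathsf N<n$ the outcome is meaningless, and the formula will discard it.

*The formula.* Let $\varphi_{fp}$ be given by Lemma 9 for this machine, and let
$$\varphi=(X,\curlyvee,\varphi_{fp}).\ \exists\pi\in X.\ \forall\pi'\in X.\ \ \mathit{st}_{run}(\pi)\wedge\neg\big(\mathit{st}_{more}(\pi')\wedge\mathit{same}(\pi,\pi')\big).$$
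This sentence says that, for some register contents $\bar w$, the configuration $(\mathit{run},\bar w)$ is accepting and $(\mathit{more},\bar w)$ is not. The first condition forces $\mathsf N\le n$ and the second forces $\mathsf N\ge n$. So $T^{[d]}\models\varphi$ implies $T\in H$. Conversely, Lemma 6 provides contents with $\mathsf N=n$, and these witness $\varphi$ if $T\in H$.

Universal states occur only where $\mathcal A$ has them. So $\varphi$ is linear when $H$ is in NL. ∎

The alternation of the two trace quantifiers is necessary.

**Observation 11.** *Call a fixpoint sentence alternation-free if its trace quantifiers outside the rules are all existential or all universal. No Boolean combination of such sentences defines $\mathrm{Even}$ over tuples of prefixes.*

*Proof.* By Observation 1, an alternation-free sentence changes its truth value at most once along an increasing chain of logs. A Boolean combination therefore changes it a bounded number of times. Membership in $\mathrm{Even}$ changes with every added trace. ∎

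## 5 The Expressiveness of Hyper²LTL over Tuples of Prefixes

For the full logic, absence of traces can be tested directly. Here it suffices to transfer a classical theorem.

**Theorem 12.** *A finite hyperproperty is in $\Sigma^p_{k+1}$ iff a $\Sigma_k$-Hyper²LTL sentence defines it over tuples of prefixes. The same holds for $\Pi^p_{k+1}$ and $\Pi_k$-Hyper²LTL.*

*Proof.* Lemma 5 gives one direction. For the other, by duality, it suffices to treat $H\in\Sigma^p_{k+1}$.

View $W(T)$ as a relational structure with edge relations $E_\gamma=\{(w,w\gamma):w\gamma\in W(T)\}$. The class of structures isomorphic to $W(T)$ for some $T\in H$ is in $\Sigma^p_{k+1}$. By the theorems of Fagin and Stockmeyer [12, 27], it is defined by a sentence with $k+1$ alternating blocks of relation quantifiers, starting existentially, followed by a first-order formula. Let $d$ exceed the arities of all quantified relations.

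Replace each element variable by a trace variable over $\mathfrak G$, which stands for its first track. Replace each relation variable $R$ of arity $e$ by a set variable $X_R$. It stands for the tuples found on the first $e$ tracks of those traces in $X_R$ whose last track is nonempty. An atom $R(\bar x)$ then becomes a formula $\exists\pi\in X_R.\,\psi$ with $\psi$ quantifier-free. Equality was expressed in Lemma 9. The atom $E_\gamma(u,v)$ is the conjunction of $|v|=|u|+1$, $v[\,|v|\,]=\gamma$ and $\Box(\mathit{on}_u\rightarrow\mathit{eq}_{u,v})$.

Every relation is represented by a nonempty set, since we may add $\langle\varepsilon,\dots,\varepsilon\rangle$. We restrict all sets to be nonempty by placing a dummy quantifier $\exists\pi\in X_R$ after each $\exists X_R$, and a dummy $\forall\pi\in X_R$ after each $\forall X_R$. Now all remaining trace quantifiers range over nonempty sets and can be pulled out of the Boolean connectives. The resulting sentence has $k$ second-order alternations. ∎

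## 6 Expressiveness on Acyclic Structures

Theorems 4 and 12 concern logs, so they also apply to acyclic structures, with resources measured in the size of the prefix tree $W(T)$. To capture the exponential classes of [13], which are measured in the size of the structure itself, we use a standard padding argument. As in [13], $\Sigma^{EXP}_{k+1}$ and $\Pi^{EXP}_{k+1}$ denote exponential time with $k$ alternations.

Let $K$ be acyclic with $N$ states. The structure $\mathit{pad}_c(K)$ has $N^c$ additional layers below the initial state. Each layer has two states, labelled with two fresh propositions, one each. Consecutive layers are fully connected, and the last layer has self-loops. (If the initial state of $K$ has a self-loop, we first unroll it once.) This adds $2^{N^c}$ traces.

**Theorem 13.** *Let $H$ be a finite hyperproperty. The set of acyclic $K$ with $\mathit{Traces}(K)\in H$ is in EXP iff there are $c$, $d$ and a fixpoint sentence $\varphi$ such that, for all acyclic $K$,*
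$$\mathit{Traces}(K)\in H\iff\mathit{Traces}(\mathit{pad}_c(K))^{[d]}\models\varphi .$$
*The same holds for PSPACE and linear sentences, for $\Sigma^{EXP}_{k+1}$ and $\Sigma_k$-Hyper²LTL, and for $\Pi^{EXP}_{k+1}$ and $\Pi_k$-Hyper²LTL.*

*Proof.* Given $\varphi$, unfold $\mathit{pad}_c(K)$ into a tree of exponential size, which can be generated in polynomial space, and apply Lemma 5. In the linear case this gives nondeterministic polynomial space, which equals PSPACE.

Conversely, choose $c\ge2$ such that the algorithm for $H$ uses time $2^{O(N^c)}$ on structures with $N$ states, or space $O(N^c)$ in the case of PSPACE. We define a finite hyperproperty $H'$ over the enlarged set of propositions. Given a log $T'$, let $T$ be the set of its traces without fresh propositions. Put $T'$ in $H'$ iff $T\in H$ and $T=\mathit{Traces}(K')$ for some acyclic $K'$ with at most $(\log_2|T'|)^{1/c}$ states.

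Such a $K'$, and each of its paths, can be described by $O(\log|T'|)$ bits. Given a tree for $T'$, we can therefore search for $K'$ in logarithmic space. If none exists, we reject. Otherwise we run the algorithm for $H$ on $K'$. In the size of the tree, this takes polynomial time with the same alternations, or logarithmic space in the case of PSPACE.

So Theorem 4 or Theorem 12 yields a sentence of the required kind that defines $H'$ over tuples of prefixes. If $T'=\mathit{Traces}(\mathit{pad}_c(K))$, then $K$ itself meets the size bound. Hence $T'\in H'$ iff $\mathit{Traces}(K)\in H$. ∎

For EXP the padding cannot be omitted. By the time hierarchy theorem, some property of single-trace logs is in EXP but not in P, and by Lemma 5 no fixpoint sentence defines it over tuples of prefixes.

## 7 Conclusion

We determined what Fixpoint Hyper²LTL$_{fp}$ needs in order to express all polynomial-time hyperproperties of finite structures. Self-composition and prefix closure are each insufficient, and together they suffice. Neither negation inside the rules nor greatest fixpoints have to be added. The normal form of Theorem 4 has a single fixpoint without parameters, so a monitor never has to remove an element from it when a new trace arrives. Only the final $\exists\forall$ check is non-monotone.

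Our construction uses long tuples and is not meant as a practical encoding. We leave open how the required tuple length depends on the property, and in particular whether one fixed length suffices for all of P.
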